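# The Price of Continuity in Fixed-Time Control: A Small-Time Locally Controllable Polynomial System That No Continuous Periodic Feedback Stabilizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether fixed-time convergence and periodic safety near an equilibrium can be achieved by a continuous controller whenever they can be achieved at all. We show that they cannot. We construct a control-affine polynomial system with integer coefficients, nine states and four inputs, that is small-time locally controllable with arbitrarily small inputs. No continuous time-periodic feedback makes its origin locally asymptotically stable, even with finitely many controller states that also converge. Its origin is not continuously reachable, which answers a question of Coron in the negative. Moreover, for small $c$, any continuous controller for this system, periodic or not, needs time greater than $c^{-1/600}$ to bring a fixed ball, within the unit ball, into a set that it keeps within distance $c$ of the origin. In contrast, for every analytic control-affine system that is small-time locally controllable, a planner that sends one bit per period achieves local fixed-time stability, with any period and any input bound.

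## I. Introduction

Many control tasks combine a safety requirement with a deadline. Safety is commonly enforced through control barrier functions in a quadratic program (QP) [2], and deadlines through fixed-time stability [3]. Under input constraints, a deadline can in general be met only from a limited domain of attraction [4].

Multi-rate architectures place a slow planner above such a controller [5], [6]. Garg, Cosner, Rosolia, Ames and Panagou [1] introduced *periodic safety*, in which the state stays in a safe set and returns to a smaller set at every multiple of a period $T$. Their low-level QP drives a ball into a smaller ball within one period and keeps it there. Their guarantee assumes that the QP is feasible with bounded slack and that its solution is continuous. Such hypotheses raise an existence question. If the plant can meet the deadline from each initial state, can a continuous controller meet it from all of them?

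For time-invariant feedback the answer is negative, by Brockett's condition [7]. Time-periodic feedback removes that obstruction for controllable driftless systems [8]. For systems with drift, the most general result we know is due to Coron [9]. In dimension at least four and under a rank condition, he obtains small-time stabilization by continuous periodic feedback, provided that the origin is *continuously reachable* in small time. This means that open-loop steering inputs can be chosen continuously in the initial state, and so that they vanish at the origin. Standard sufficient conditions for small-time local controllability (STLC), such as Sussmann's [11], imply this property. Coron asks whether every analytic STLC system has it [10, Sec. 11.2]. To our knowledge this question has remained open, as has the question whether every such system can be asymptotically stabilized by continuous periodic feedback. If discontinuous sampled feedback is allowed, asymptotic controllability is enough for stabilization [12].

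In this work, we answer both questions in the negative. Our main contribution is a single polynomial STLC plant with three properties:

- Continuous controllers need a time that grows at least as a power of the inverse tolerance (Theorem 2).
- The origin is not continuously reachable in any time (Theorem 3).
- No continuous periodic feedback makes the origin locally asymptotically stable (Theorem 4).

These obstructions hold even without input constraints. As a complement, we show that one discrete decision per period removes them for every analytic control-affine STLC plant, under any input bound (Theorem 1).

The plant has a coordinate $z$ that can be lowered only by maneuvers whose amplitudes lie near a doubly exponentially sparse sequence. The sequence tends to zero, which gives controllability. A continuous controller, however, must also use the amplitudes in between. A polynomial cannot oscillate infinitely often near a point, so the sequence has to be generated by the dynamics. We obtain it from the phase of a weak focus.

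Some ingredients have precedents. Examples in which a last coordinate integrates competing polynomial terms are classical in the study of STLC [13]. Doubly exponential parameter sequences occur in planar bifurcation theory [14]. Our fixed-point argument is a time-$T$ analogue of Brockett's. Theorem 1 rests on the known link between STLC and regular loops [15].

*Notation:* $B_r$ is the closed Euclidean ball of radius $r$ about the origin. We identify $\mathbb R^2$ with $\mathbb C$, and $i$ is the imaginary unit.

## II. Problem Formulation

**System model:** We consider

$$
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}
$$

where $f$ and $g$ are real analytic and $f(0)=0$.

**Definition 1 (STLC).** System (1) is STLC if, for every $\varepsilon\in(0,1]$, there is $\eta>0$ such that any point of $B_\eta$ can be steered to any point of $B_\eta$ in time $\varepsilon$ by an input with $\|u\|\le\varepsilon$.

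The control objective combines a fixed-time domain of attraction with periodic safety.

**Definition 2 (Periodic safety with a deadline).** Let $T>0$ and $0<c\le d\le1$. A controller acting on $[0,T]$ *achieves* $(T,d,c)$ if there is a set $\mathcal X_T$ such that:

- i) every closed-loop solution from $B_d$ exists on $[0,T]$, stays in $B_1$, and satisfies $x(T)\in\mathcal X_T$;
- ii) every closed-loop solution from $\mathcal X_T$ stays in $B_c$ on $[0,T]$.

Since $\mathcal X_T\subset B_c\subset B_d$, restarting the controller every $T$ time units makes $\mathcal X_T$ periodically safe with respect to $B_c$ in the sense of [1]. The low-level objective of [1] is the special case in which $\mathcal X_T=B_c$ and both $B_c$ and $B_d$ are invariant.

**Definition 3 (Continuous controller).** A continuous controller has the form

$$
u=\kappa(t,x,\mu),\qquad \dot\mu=\lambda(t,x,\mu),\qquad \mu(0)=\mu_0(x(0)), \tag{2}
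$$

with $\mu\in\mathbb R^l$ and $l\ge0$. The maps $\kappa$ and $\lambda$ are measurable in $t$, continuous in $(x,\mu)$, and bounded on bounded sets. The map $\mu_0$ is continuous.

We do not assume that closed-loop solutions are unique, and every requirement applies to all of them. In Definition 2, the controller state $\mu$ must remain in a fixed bounded set.

The class (2) contains every barrier-function QP whose solution is continuous in the state and locally bounded, whether or not the barrier function depends on time. Taking $\mu\equiv x(0)$, it also contains sampled laws $u=K(t,x(0))$ that are continuous in $x(0)$.

## III. Multi-Rate Control

In this section, we show that Definition 2 can be met for every STLC plant (1) if a planner may choose between two continuous laws. We use two known facts.

- (F1) An analytic STLC system satisfies the Lie algebra rank condition at the origin [10, Ch. 3]. Since $f(0)=0$, this is equivalent to the strong accessibility rank condition there.
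- (F2) Under that condition, on any time interval there are arbitrarily small inputs such that the linearization along the resulting trajectory from the origin is controllable [16].

**Lemma 1.** *Let (1) be STLC, and fix $T,\varepsilon>0$. There are radii $d_1>d_2>\cdots\to0$ and maps $U_j:[0,T]\times B_{d_j}\to\mathbb R^m$, measurable in $t$ and continuous in $x$, such that $\|U_j\|\le2^{-j}\varepsilon$ and the input $U_j(\cdot,x)$ steers $x$ to $0$ at time $T$.*

*Proof.* By STLC, and by waiting at the origin if necessary, all points of some ball can be steered to $0$ in time $T/2$ with $\|u\|\le2^{-j-1}\varepsilon$. By (F1) and (F2), there is an input on $[0,T/2]$, obeying the same bound, that leads from $0$ into this ball with a controllable linearization.

The concatenation $\bar u$ of the two inputs leads from $0$ to $0$, and the derivative of $x(T)$ with respect to the input is onto at $\bar u$. Choose bounded variations $\phi_1,\dots,\phi_n$ on whose span this derivative is invertible. The implicit function theorem gives continuous coefficients $a_k(x)$, with $a_k(0)=0$, such that $\bar u+\sum_ka_k(x)\phi_k$ steers $x$ to $0$. It remains to take $d_j$ small enough. ∎

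### A. High-level planning

For $0<\|x\|\le d_2$, let $j\ge1$ be the index with $d_{j+2}<\|x\|\le d_{j+1}$. The planner outputs the bit $b(x)=j\bmod2$. We set $b(0)=0$.

### B. Low-level control synthesis

Put $m_j=(d_j+d_{j+1})/2$. Let $\theta_j:[0,\infty)\to[0,1]$ be continuous, equal to one on $[d_{j+2},d_{j+1}]$, and zero outside $(m_{j+2},m_j)$. For $b\in\{0,1\}$, define

$$
K_b(t,x)=\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\theta_j(\|x\|)\,U_j(t,x).
$$

At most one term is nonzero at each $x$. Hence $\|K_b\|\le\varepsilon$, the map $K_b$ is continuous in $x$, and $K_b(\cdot,x)\to0$ uniformly as $x\to0$. For $N=0,1,\dots$, the policy is

$$
u(t)=K_{b(x(NT))}\big(t-NT,\,x(NT)\big),\qquad t\in[NT,(N+1)T). \tag{3}
$$

**Theorem 1.** *Let (1) be STLC, and fix $T,\varepsilon>0$. There is $d\in(0,1]$ such that, under (3), every solution from $B_d$ satisfies $\|u\|\le\varepsilon$ and $x(t)=0$ for $t\ge T$. Moreover, $\sup_t\|x(t)\|\to0$ as $x(0)\to0$. In particular, (3) achieves $(T,d,c)$ for every $c\in(0,d]$.*

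*Proof.* For $0<\|x(0)\|\le d_2$, the input on the first period is $U_j(\cdot,x(0))$ for some $j$, so $x(T)=0$. Afterwards the input is zero. The input tends to zero uniformly with $x(0)$, and therefore so does the trajectory. Choose $d\le\min\{d_2,1\}$ so that solutions from $B_d$ stay in $B_1$, and take $\mathcal X_T=\{0\}$. ∎

Each of $K_0$ and $K_1$ is a continuous controller. The rest of the paper shows that the bit cannot be dispensed with.

## IV. A Plant with Resonant Radii

Let $\xi=\xi_1+i\xi_2\in\mathbb C$, $\sigma\in\mathbb R^2$, and $q=(\xi,\sigma)\in\mathbb R^4$. Define

$$
S=|\xi|^2,\qquad Y=\xi_2^2+S\xi_1^2,\qquad W=S^6+\xi_1(\sigma_1+i\xi_2\sigma_2),
$$

$$
E=S^{12}Y\,(S\dot W-6W\dot S)-(1+i)\,|W|^2W\,(S\dot Y-Y\dot S).
$$

The dots are expanded by the chain rule, so $E$ is a polynomial in $(q,\dot q)$. The plant has state $x=(q,\dot q,z)\in\mathbb R^9$, input $u\in\mathbb R^4$, and dynamics

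$$
\ddot q=u,\qquad \dot z=L(q,\dot q):=|E|^2+(\xi_1\dot S)^2+S^{100}\big(S-\xi_1\dot\xi_2+\xi_2\dot\xi_1\big). \tag{4}
$$

This is a system of the form (1), with constant $g$ and a polynomial drift with integer coefficients.

Where $\xi\ne0$, write $\xi=re^{i\beta}$ and set

$$
y=\frac YS=\sin^2\beta+r^2\cos^2\beta,\qquad
\omega=\frac W{S^6}=1+\frac{\xi_1(\sigma_1+i\xi_2\sigma_2)}{r^{12}}. \tag{5}
$$

Then

$$
E=r^{40}\big(y\dot\omega-(1+i)|\omega|^2\omega\,\dot y\big),\qquad
L=|E|^2+4r^4\dot r^2\cos^2\beta+r^{202}(1-\dot\beta). \tag{6}
$$

The equation $y\,d\omega/dy=(1+i)|\omega|^2\omega$ is the normal form of a weak focus in the time variable $\log y$. Its solution with $\omega=1$ at $y=1$ is

$$
\Omega(y)=(1-2\log y)^{-(1+i)/2},\qquad 0<y\le1.
$$

In particular,

$$
\Omega(r^2)=e^{-(1+i)\Theta(r)},\qquad \Theta(r):=\tfrac12\log\big(1+4\log(1/r)\big).
$$

Define the *resonant radii* $r_j$ and the *gap radii* $R_j$, for $j\ge1$, by

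$$
\Theta(r_j)=j\pi,\qquad \Theta(R_j)=j\pi+\pi/2. \tag{7}
$$

Both sequences tend to zero, and $\log R_{j+1}/\log R_j\to e^{2\pi}<540$.

The mechanism can be read from (5) and (6). The coordinate $z$ decreases only when $\xi$ turns counterclockwise. On the $\xi_2$-axis we have $y=1$ and $\omega=1$. On the $\xi_1$-axis we have $y=r^2$, and $\omega$ is real. A turn between the two axes can therefore keep $E=0$ only if $\Omega(r^2)$ is real, that is, only at a resonant radius.

**Lemma 2.** *The plant (4) is STLC.*

*Proof.* Fix $\varepsilon\in(0,1]$ and put $\tau=\varepsilon/9$. Call a smooth curve $q$ on $[0,3\tau]$ a *loop* if it vanishes near both ends. Its *increment* is $\int L\,dt$. We construct loops with $\|\ddot q\|\le\varepsilon$ and increments of both signs.

If $\xi_1\equiv0$, then $Y=S$ and $W=S^6$, so $E=0$ and $L=|\xi|^{202}$. Any small nonzero loop along the $\xi_2$-axis thus has a positive increment.

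For a negative increment, let $r=r_j$. Then $\operatorname{Im}\Omega$ vanishes at both $r^2$ and $1$. On $[r^2,1]$, define

$$
F_1(y)=\frac{\operatorname{Re}\Omega(y)-1}{1-y},\qquad
F_2(y)=\frac{\operatorname{Im}\Omega(y)}{(1-y)(y-r^2)}.
$$

Up to sign, these are a first divided difference of $\operatorname{Re}\Omega$ and a second divided difference of $\operatorname{Im}\Omega$. Since $|\Omega^{(k)}(y)|\le C_ky^{-k}$, both functions are smooth, with $C^2$ norms $O(r^{-8})$. For $\xi=re^{i\beta}$, set

$$
\sigma_1=r^{11}(1-r^2)\cos\beta\;F_1(y),\qquad
\sigma_2=r^{10}(1-r^2)^2\cos\beta\sin\beta\;F_2(y). \tag{8}
$$

We have $1-y=(1-r^2)\cos^2\beta$ and $y-r^2=(1-r^2)\sin^2\beta$. Substituting (8) into (5) therefore gives $\omega=\Omega(y)$. As a function of $\beta$, the vector $\sigma$ has $C^2$ norm $O(r^2)$, and it vanishes when $\cos\beta=0$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. The loop has three phases, each of duration $\tau$:

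1. Move out along $\xi=ir\chi(t/\tau)$, with $\sigma=0$.
2. Turn once at radius $r$, with $\beta=\pi/2+2\pi\chi(t/\tau-1)$ and $\sigma$ given by (8).
3. Return along $\xi=ir\chi(3-t/\tau)$, with $\sigma=0$.

Both squares in $L$ vanish throughout. The increment is therefore at most $(3\tau-2\pi)r^{202}<0$. For fixed $\tau$ the input is $O(r)$, so it is at most $\varepsilon$ when $j$ is large.

Multiply these two loops by factors in $[0,1]$. By the intermediate value theorem, every increment in some interval $[-\zeta,\zeta]$ is realized with $\|u\|\le\varepsilon$.

Now take two states near the origin. On $[0,\varepsilon/3]$, steer the double integrator $(q,\dot q)$ to zero. On $[2\varepsilon/3,\varepsilon]$, steer it from zero to its target value. The inputs and the changes in $z$ on these intervals tend to zero with the two states. Since $L$ does not depend on $z$, a loop on the middle interval supplies the remaining change in $z$. ∎

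Theorem 1 therefore applies to (4). By (F1), the plant also satisfies the rank condition at the origin.

## V. Closed-Loop Properties

We now turn to continuous controllers for (4). The argument has three parts.

- A. Lemma 3 shows that every closed maneuver whose amplitude lies in a gap raises $z$. Lemma 4 puts this in a form suited to fixed-point theorems.
- B. Theorems 2 and 3 rule out continuous fixed-time control.
- C. Theorem 4 rules out asymptotic stabilization by continuous periodic feedback.

For a trajectory on $[0,T]$, we write $\varrho=\max_t|\xi(t)|$ for its amplitude. We write $e_z$ for the unit vector of the $z$-coordinate.

### A. Maneuvers in a gap

**Lemma 3.** *There is $R_*>0$ with the following property. Let $0<R\le R_*$, and suppose that*

$$
|\sin\Theta(r)|\ge\tfrac12\qquad\text{for all } r\in[R^2,R]. \tag{9}
$$

*Let $0<T\le1/R$. If a trajectory of (4) on $[0,T]$ stays in $B_1$ and has $q(T)=q(0)$ and $\varrho=R$, then $z(T)>z(0)$.*

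*Proof.* Suppose instead that $\int_0^TL\,dt\le0$. We regard $q$ as a periodic Lipschitz curve, with $|\dot\xi|\le1$ and $\|\sigma\|\le1$. Repeating it if necessary, we may assume that $1/(2R)\le T\le1/R$. All constants in $O(\cdot)$ below are absolute.

*Step 1: The squares in $L$ are small.* Put $r=|\xi|$ and

$$
G=\int_0^Tr^{200}\big(\xi_1\dot\xi_2-\xi_2\dot\xi_1\big)\,dt .
$$

Then

$$
\int_0^T\big(|E|^2+(\xi_1\dot S)^2+r^{202}\big)\,dt\le G\le TR^{201}\le R^{200}.
$$

The Cauchy–Schwarz inequality gives

$$
\int_0^T|E|\,dt\le R^{99},\qquad \int_0^T|\xi_1\dot S|\,dt\le R^{99}. \tag{10}
$$

Also, $r\ge R/2$ on an interval of length $R/2$, so

$$
G\ge(R/2)^{203}. \tag{11}
$$

We will contradict (11). If $r>R^2$ everywhere, call $[0,T]$ the only *excursion*. Otherwise, shift time so that $r(0)\le R^2$, and call the closures of the components of $\{t:r(t)>R^2\}$ the excursions. On each excursion, $\beta$ has a Lipschitz lift and $R^4\le y\le1$.

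*Step 2: An excursion that comes close to the $\xi_2$-axis cannot meet the $\xi_1$-axis.* Let $I$ be an excursion, and suppose that $|\cos\beta(t_1)|\le R^{23}$ for some $t_1\in I$. By (5),

$$
|\omega(t_1)-1|\le R^{23}\,r(t_1)^{-11}\le R,\qquad 1-y(t_1)\le R^{46}.
$$

Put $\Delta=\dot\omega-(1+i)|\omega|^2\omega\,\dot y/y=E/(r^{40}y)$. By (10),

$$
\int_I|\Delta|\,dt\le R^{-84}R^{99}=R^{15}.
$$

Let $J$ be the largest subinterval of $I$ that contains $t_1$ and on which $|\omega|\ge R$. On $J$, take the continuous branch of $\arg\omega$ that is near zero at $t_1$. Then

$$
\frac d{dt}\big(|\omega|^{-2}+2\log y\big)=-2|\omega|^{-2}\operatorname{Re}\frac\Delta\omega,
$$

$$
\frac d{dt}\big(\arg\omega-\log|\omega|\big)=\operatorname{Im}\frac\Delta\omega-\operatorname{Re}\frac\Delta\omega .
$$

Each of the two quantities varies by at most $2R^{12}$ on $J$. Hence, on $J$,

$$
|\omega|^{-2}=1-2\log y+O(R),\qquad \arg\omega=\log|\omega|+O(R). \tag{12}
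$$

For small $R$, the first relation gives $|\omega|^{-2}\le2+8\log(1/R)<R^{-2}$. The bound $|\omega|\ge R$ is thus strict on $J$, and so $J=I$.

Suppose that $\sin\beta=0$ at some time in $I$. At that time $y=r^2$, and (12) gives $\arg\omega=-\Theta(r)+O(R)$. By (9), $\omega$ is not real. But $\xi_2=0$ makes $\omega$ real by (5). This contradiction shows that $\sin\beta\ne0$ on $I$.

*Step 3: The angle is confined.* We claim that, on each excursion $I$, the angle $\beta$ stays in an open interval of length $\pi$ whose midpoint $\beta_I$ satisfies

$$
|\beta-\beta_I|\le2R^{-23}|\cos\beta|\quad\text{on }I. \tag{13}
$$

If $|\cos\beta|>R^{23}$ throughout $I$, then $\beta$ stays between two consecutive zeros of the cosine, and (13) follows from $|\beta-\beta_I|\le\pi/2$. Otherwise, Step 2 keeps $\beta$ between two consecutive zeros of the sine. In that case $\cos\beta_I=0$, and $|\beta-\beta_I|\le\frac\pi2|\cos\beta|$.

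*Step 4: $G$ is too small.* The contribution of an excursion $I=[t_-,t_+]$ to $G$ is

$$
\int_Ir^{202}\dot\beta\,dt=\Big[r^{202}(\beta-\beta_I)\Big]_{t_-}^{t_+}-202\int_Ir^{201}\dot r\,(\beta-\beta_I)\,dt. \tag{14}
$$

If $r>R^2$ everywhere, then $\beta(T)-\beta(0)$ is a multiple of $2\pi$. It is zero by Step 3, so the boundary term vanishes. Otherwise $r=R^2$ at both ends of $I$ and $|\dot\beta|\le R^{-2}$ on $I$, so the boundary term has modulus at most $R^{402}|I|$. Outside the excursions, the integrand of $G$ has modulus at most $R^{402}$. Together, these contributions are at most $TR^{402}\le R^{401}$.

On the excursions, $|\dot r\cos\beta|=|\xi_1\dot S|/(2r^2)\le\frac12R^{-4}|\xi_1\dot S|$. By (10) and (13), the moduli of the last terms in (14), summed over all excursions, are at most

$$
202\,R^{201}\cdot2R^{-23}\cdot\tfrac12R^{95}=202\,R^{273}.
$$

Thus $G\le R^{401}+202R^{273}$, which contradicts (11) for small $R$. ∎

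For large $j$, condition (9) holds for every $R\in[R_j,2R_j]$. Indeed, if $r\in[R_j^2,2R_j]$, then $\log(1/r)$ is within a factor of two of $\log(1/R_j)$. Hence $|\Theta(r)-\Theta(R_j)|\le\frac12\log2<\pi/3$, and (7) gives (9).

Define a small continuous offset that is switched off across the $j$th gap:

$$
p_j(\varrho)=R_j^{200}\min\big\{1,\ \max\{0,\ 2-\varrho/R_j\}\big\}.
$$

**Lemma 4.** *Let $j$ be large and $0<T\le1/(2R_j)$. Suppose that a trajectory of (4) on $[0,T]$ stays in $B_1$ and satisfies*

$$
x(0)=x(T)+p_j(\varrho)\,e_z. \tag{15}
$$

*Then $\varrho>2R_j$, and consequently $x(T)=x(0)$.*

*Proof.* By (15), $q(T)=q(0)$ and $z(0)-z(T)=p_j(\varrho)\ge0$.

If $\varrho\le R_j$, then $p_j(\varrho)=R_j^{200}$. However, (4) gives $z(0)-z(T)\le TR_j^{201}\le R_j^{200}/2$, a contradiction.

If $R_j<\varrho\le2R_j$, then Lemma 3 with $R=\varrho$ gives $z(T)>z(0)$, again a contradiction.

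Hence $\varrho>2R_j$, and $p_j(\varrho)=0$. ∎

### B. Fixed-time domain of attraction

Closed-loop solutions need not be unique, so we use a standard approximation. Write the closed loop as $\dot X=F(t,X)$, with $X=(x,\mu)$. Suppose that all solutions from a compact set $\mathcal K$ stay in some ball on the time interval considered. Multiply $F$ by a compactly supported cutoff in $X$ that equals one on a larger ball, and mollify in $X$. This gives uniformly bounded fields $F_k$, each Lipschitz in $X$. They have the following property.

(A) *Every sequence of solutions of $\dot X=F_k(t,X)$, with $k\to\infty$ and initial points in $\mathcal K$, has a subsequence that converges, uniformly on bounded intervals, to a closed-loop solution. The same holds if jumps whose sizes tend to zero are inserted at finitely many times.*

Indeed, the Arzelà–Ascoli and dominated convergence theorems give a limit that solves the cut-off equation. Until it leaves the larger ball, this limit is a closed-loop solution from $\mathcal K$. Hence it never leaves the smaller ball.

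**Theorem 2.** *For the plant (4) and every $d\in(0,1]$, there is $c_0>0$ with the following property. If $0<c\le c_0$ and a continuous controller achieves $(T,d,c)$, then*

$$
T>c^{-1/600}.
$$

*Proof.* Choose $j$ with $R_{j+1}<c\le R_j$. For small $c$, (7) gives $R_j\le c^{1/540}$. We may therefore assume that $j$ is large, that $2R_j\le d$, and that $c^{-1/600}\le1/(2R_j)$. Suppose that $T\le c^{-1/600}$.

For $x_0\in B_d$, let $x_k$ be the plant component of the solution of $\dot X=F_k(t,X)$ from $(x_0,\mu_0(x_0))$, and let $\varrho_k$ be its amplitude. Let $\Pi$ be the nearest-point projection onto $B_d$. The map

$$
x_0\longmapsto\Pi\big(x_k(T)+p_j(\varrho_k)\,e_z\big)
$$

is continuous from $B_d$ to itself, so it has a fixed point by Brouwer's theorem. By (A), there is then a closed-loop solution from $B_d$ with

$$
x(0)=\Pi\big(x(T)+p_j(\varrho)\,e_z\big).
$$

This solution stays in $B_1$ and has $x(T)\in\mathcal X_T\subset B_c$. Since $c+R_j^{200}\le2R_j\le d$, the projection acts as the identity, and (15) holds. Lemma 4 gives $x(0)=x(T)\in\mathcal X_T$ and $\varrho>2R_j>c$. This contradicts part ii) of Definition 2. ∎

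**Corollary 1.** *For the plant (4), no continuous feedback $u=\kappa(t,x)$, periodic or not, has either of the following properties for solutions starting at time zero:*

- *a) the origin is Lyapunov stable, and all solutions from a neighborhood of it vanish at a common time $T$;*
- *b) all solutions from a neighborhood of the origin satisfy $\|x(t)\|\le C\|x(0)\|^\gamma e^{-\alpha t}$ for some $C,\gamma,\alpha>0$.*

*Proof.* Take $d$ small enough that solutions from $B_d$ stay in $B_1$. In case a), the choice $\mathcal X_T=\{0\}$ achieves $(T,d,c)$ for every $c\le d$. In case b), the ball $\mathcal X_T$ of radius $(c/C)^{1/\gamma}$ achieves $(T,d,c)$ with $T=O(\log(1/c))$. Both contradict Theorem 2 as $c\to0$. ∎

**Remark 1.** The proof of Theorem 2 applies, with no approximation, to any rule under which the plant trajectory depends continuously on $x(0)$. This includes multi-rate schemes whose layers all preserve continuous dependence. For (4), the planner in (3) succeeds because its decision is discontinuous.

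The next theorem shows that the plant is not continuously reachable in the sense of [9], [10], in small time or in any other time.

**Theorem 3.** *For the plant (4) and any $T>0$, there is no continuous map $x_0\mapsto u_{x_0}$, from a neighborhood of the origin to $L^1([0,T];\mathbb R^4)$, such that $u_{x_0}$ steers $x_0$ to $0$ at time $T$ and $\|u_{x_0}\|_\infty\to0$ as $x_0\to0$.*

*Proof.* Suppose that such a map exists. Consider $x_0=\zeta e_z$ for $\zeta\in[0,\zeta_0]$, with $\zeta_0>0$ small enough that all these trajectories stay in $B_1$. Each of them has $q(T)=q(0)=0$ and $z(T)-z(0)=-\zeta$.

The amplitude $\varrho(\zeta)$ is continuous, and $\varrho(0)=0$. Also $\varrho(\zeta_0)>0$, because $L\ge0$ when $\xi=0$. For every large $j$, there is therefore $\zeta>0$ with $\varrho(\zeta)=R_j$. This contradicts Lemma 3. ∎

### C. Periodic stabilization

Theorem 2 leaves room for slow convergence. We now show that periodic feedback cannot give convergence with stability at any rate. We use the following fixed-point theorem.

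**Horn's theorem [17].** *Let $\mathcal S_0\subset\mathcal S_1\subset\mathcal S_2$ be convex subsets of a Banach space, with $\mathcal S_0$ and $\mathcal S_2$ compact and $\mathcal S_1$ open relative to $\mathcal S_2$. Let $P$ be a continuous map from $\mathcal S_2$ to that space. Suppose that, for some integer $M\ge1$, we have $P^\nu(\mathcal S_1)\subset\mathcal S_2$ for $1\le\nu<M$ and $P^\nu(\mathcal S_1)\subset\mathcal S_0$ for $M\le\nu<2M$. Then $P$ has a fixed point in $\mathcal S_0$.*

**Theorem 4.** *Let $T>0$, and let $\kappa$ and $\lambda$ in (2) be $T$-periodic in $t$. Then $(x,\mu)=0$ is not a locally asymptotically stable equilibrium of the closed loop with the plant (4). In particular, no continuous time-periodic feedback $u=\kappa(t,x)$ locally asymptotically stabilizes this plant.*

*Proof.* Suppose that it is. For a periodic equation, stability and attractivity imply uniform convergence on a small ball. Hence there are $\rho>0$ and $M\ge1$ such that every solution $X=(x,\mu)$ with $X(0)\in B_{2\rho}$ converges to zero, stays in $B_{1/2}$, and lies in $B_{\rho/2}$ for $t\ge MT$.

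Construct the fields $F_k$ for $\mathcal K=B_{2\rho}$. They are $T$-periodic. Define the continuous maps

$$
P_{k,j}(X_0)=X_k(T)+p_j(\varrho_k)\,e_z,
$$

where $X_k$ solves $\dot X=F_k(t,X)$ from $X_0$, and $\varrho_k$ is its amplitude on $[0,T]$.

For all sufficiently large $k$ and $j$, the map $P_{k,j}$ satisfies Horn's hypotheses with

$$
\mathcal S_0=B_\rho,\qquad \mathcal S_1=\operatorname{int}B_{2\rho},\qquad \mathcal S_2=B_1.
$$

If not, there would be orbits violating one of the finitely many inclusions, along a sequence with $k,j\to\infty$. Their jumps are at most $R_j^{200}\to0$. By (A), a subsequence would converge on $[0,2MT]$ to a closed-loop solution from $B_{2\rho}$ that contradicts the choice of $\rho$ and $M$.

Fix such a $j$, large enough for Lemma 4 and with $T\le1/(2R_j)$. Take a fixed point of $P_{k,j}$ in $B_\rho$ for each large $k$, and let $k\to\infty$. By (A), we obtain a closed-loop solution from $B_\rho$ with

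$$
X(0)=X(T)+p_j(\varrho)\,e_z .
$$

Lemma 4 gives $\varrho>2R_j$ and $p_j(\varrho)=0$. The periodic extension of this solution is thus a nonzero periodic solution starting in $B_\rho$. This contradicts convergence to zero. ∎

**Remark 2.** The plant is polynomial and STLC, has dimension at least four, and satisfies the rank condition. Theorem 4 therefore shows that continuous reachability cannot be replaced by STLC in the theorem of [9], even if its conclusion is weakened to local asymptotic stabilization.

## VI. Conclusions

In this paper, we showed that small-time local controllability of a polynomial control-affine system implies neither continuous reachability nor asymptotic stabilizability by continuous periodic feedback. For the plant (4), the time that a continuous controller needs to establish periodic safety grows at least as a power of the inverse tolerance. A planner that sends one bit per period meets any fixed deadline locally, for this plant and for every analytic control-affine STLC plant.

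The plant is a counterexample and not a physical model. We have not tried to minimize its dimension, its degree, or the exponent $1/600$. Theorem 1 concerns the nominal model, and we make no claim about disturbances. Our results also do not exclude slow asymptotic stabilization by nonperiodic continuous feedback. Whether the obstruction can occur with a single input, or in low dimension, is left open.

## References

[1] K. Garg, R. K. Cosner, U. Rosolia, A. D. Ames, and D. Panagou, "Multi-rate control design under input constraints via fixed-time barrier functions," arXiv:2103.03695, 2021.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

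[4] K. Garg and D. Panagou, "Characterization of domain of fixed-time stability under control input constraints," arXiv:2004.01540, 2020.

[5] U. Rosolia and A. D. Ames, "Multi-rate control design leveraging control barrier functions and model predictive control policies," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[6] N. Matni, A. D. Ames, and J. C. Doyle, "Towards a theory of control architecture: A quantitative framework for layered multi-rate control," arXiv:2401.15185, 2024.

[7] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

[8] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[9] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

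[10] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.

[11] H. J. Sussmann, "A general theorem on local controllability," *SIAM J. Control Optim.*, vol. 25, 1987.

[12] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[13] M. Kawski, "Control variations with an increasing number of switchings," *Bull. Amer. Math. Soc.*, vol. 18, 1988.

[14] Yu. Ilyashenko, Yu. Kudryashov, and I. Schurov, "Global bifurcations in the two-sphere: A new perspective," *Invent. Math.*, vol. 213, 2018.

[15] K. A. Grasse, "On the relation between small-time local controllability and normal self-reachability," *Math. Control Signals Systems*, vol. 5, 1992.

[16] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[17] W. A. Horn, "Some fixed point theorems for compact maps and flows in Banach spaces," *Trans. Amer. Math. Soc.*, vol. 149, 1970.
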